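# The Asymptotic Partition of a Differential Linear Program and Steady Techniques under Joint Production

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an asymptotic linear program the data vary with time, but decisions made at different times are unrelated. We allow the constraints to contain derivatives of the variables, as they do when capital accumulates. Assume that the data lie in a Hardy field and that no initial conditions are imposed. We show that any nonnegative solution on a half-line, however it oscillates or switches, can be replaced by a solution in a Hardy field. The positive variables of the replacement are exactly those that the original uses at arbitrarily late times. It follows that a feasible system has an asymptotic partition, and that a feasible system of $m$ equations has a nonoscillating solution with at most $m$ positive variables. For data in $\mathbb Q(t)$, feasibility is decidable and the partition is computable. We apply these results to economies with Hardy field data and free initial stocks, allowing capital accumulation, joint production, and several kinds of labor. A demand path that can be met by perpetual switching of techniques can also be met, from some time on, by one fixed technique.

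**Key Words:** Asymptotic Linear Programming, Hardy Fields, Linear Differential Inequalities, Asymptotic Partition, Joint Production

## 1 Introduction

A planner whose technology keeps changing would like to know whether the choice of processes can be settled once and for all. Jeroslow [12] showed that an optimal basis stabilizes when the data of a linear program are rational functions of time. Hasfura-Buenaga, Holder, and Stuart [10] proved the same for the optimal partition under a sign condition on the minors of the data. They deduced dynamic versions of the Nonsubstitution Theorem, one of which permits a restricted form of joint production.

Both papers solve a separate linear program at each instant, so nothing produced at one time is used at another. We study the constraints that arise when the instants are linked,

$$Rx=b,\quad x\ge 0,\qquad\text{where}\quad R=A_0(t)+A_1(t)\partial+\dots+A_r(t)\partial^r. \tag{1}$$

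Here $\partial=d/dt$ and the matrices are $m\times n$. Slack variables and differences bring any finite system of linear differential equations and weak inequalities to this form.

A *program* is a vector $x$ of nonnegative Radon measures that satisfies (1), in the sense of distributions, on some half-line $(t_0,\infty)$. Discontinuous and impulsive plans are therefore allowed. The *recurrent support* $S(x)$ is the set of $i$ for which $x_i$ has unbounded support.

A *Hardy field* is a field of germs at $+\infty$ of real functions that is closed under differentiation. Its members are eventually monotone and of constant sign.

**Assumption 1** *The entries of $A_0,\dots,A_r$ and $b$ lie in a common Hardy field. We let $H$ be any maximal Hardy field containing them.*

This covers all data built from $t$ and real constants by arithmetic, exponentials, logarithms, and integration. A program is *steady* if its components lie in $H$.

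Our main result is that, under Assumption 1, every program $x$ can be replaced by a steady program that is positive on $S(x)$ and zero elsewhere. No rank, boundedness, or interior point condition is needed. We then show that a steady program with at most $m$ positive variables exists, which extends the existence of basic feasible solutions to (1). The following example shows the scope of these statements.

**Example 1** *The system $x_1''+\kappa t^{-2}x_1+x_2=0$, $x_1-x_3=1$ has a program exactly when $\kappa\le 1/4$, by Sturm comparison with Euler's equation. Freezing the coefficient makes it infeasible for every $\kappa>0$. So (1) cannot be analyzed one instant at a time.*

*Initial conditions must be left free. Under $x_1''+x_1=1$ and $x_1-x_2+x_3=1$, the values $x_1(0)=2$, $x_1'(0)=0$ force $x_1=1+\cos t$. The plan minimizing $x_2+x_3$ then switches forever.*

*Sign conditions on the data cannot replace Assumption 1. Every program for the two equations $x_1=2+\sin t$, $x_1'-x_2+x_3=0$ has three recurrent variables.*

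The closest earlier results are of three kinds.

- Aschenbrenner, van den Dries, and van der Hoeven [4] proved that solvability of algebraic differential equations and inequalities over $\mathbb Q$ *within Hardy fields* is decidable. They also described all solutions of determined linear differential equations over Hardy fields [3]. We rely on their work and add the passage from arbitrary solutions of linear inequalities to Hardy field solutions. That passage fails for nonlinear systems such as $x''=-x$, $x^2+(x')^2=1$.
- Oscillation theory has criteria for positive solutions of particular scalar inequalities [13].
- In discrete time with constant coefficients, feasibility from a free initial state is nontermination of a linear constraint loop. Tiwari [16] decided the deterministic case, and the general real case was settled recently [18, 19].

We know of no earlier result for general underdetermined systems with time-varying coefficients, even rational ones.

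Section 2 assigns a growth rate to every nonnegative measure and shows that the leading terms of a differential relation must balance. Section 3 uses this to construct a steady program. Section 4 treats basic solutions and computability, Section 5 gives the economic consequences, and Section 6 lists open questions.

We write $f\preceq g$, $f\prec g$, and $f\sim g$ for $f=O(g)$, $f=o(g)$, and $f-g=o(g)$. We write $f\asymp g$ if $f\preceq g\preceq f$, and we set $f^\dagger=f'/f$. The bounded germs of $H$ form $\mathcal O$, those tending to zero form $\mathfrak o$, and the integrable ones form $\mathcal I$. L'Hôpital's rule says that $f\preceq g$ and $f\prec g$ may be differentiated when $g\not\asymp1$.

The ring $D=H[\partial]$ is a left and right principal ideal domain, and it has a division ring of fractions $Q$ [9]. The adjoint of $L=\sum a_j\partial^j$ is $L^*=\sum(-\partial)^ja_j$. With $H_{\mathbb C}=H+\mathbf iH$, we use the following facts.

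- **(H1)** $H$ contains $\mathbb R$ and is real closed. It is closed under integration, exponentials, logarithms of positive germs, and sines and cosines of bounded germs [3, Part 5].
- **(H2)** Every nonzero linear differential operator over $H_{\mathbb C}$ maps $H_{\mathbb C}$ onto itself, and every monic one is a product of monic first order operators [4, Corollaries 8 and 9].
- **(H3)** No continuous function eventually exceeds every member of $H$ [6]; see also [2].

Each analytic argument involves finitely many germs, which we represent by sufficiently differentiable functions on a common half-line.

## 2 Growth Rates of Nonnegative Solutions

An arbitrary measure cannot be compared pointwise with the members of $H$. We record instead which members of $H$ it integrates.

The $\asymp$-classes of nonzero germs are densely ordered by $\prec$, and we call them *classes*. A complex germ has the class of its modulus. A *ball* is a nonempty set $U\subseteq H$ such that $f\preceq g\in U$ implies $f\in U$. Balls are real vector spaces and are totally ordered by inclusion.

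A *cut* is a ball $U\ne H$ whose complement has no least class. For $y\neq0$, the cut $y\mathcal O$ is called *principal*. A germ is *well inside* $U$ if it is zero or is $\prec$ some member of $U$.

Replacing an antiderivative by the square root of its modulus shows that $\mathcal I$ is a cut with no greatest class. For $z>0$ we call the cut $\mathcal I/z$ *exact*. We also have

$$g^\dagger\notin\mathcal I\quad\text{and}\quad g^\dagger/g\in\mathcal I\qquad\text{for } g\succ1. \tag{2}$$

Hence $z_1\prec z_2$ if, and only if, $\mathcal I/z_1\supsetneq\mathcal I/z_2$. By (2), some exact cut separates any two given classes, so infinitely many exact cuts lie between any two cuts.

Let $x$ be a nonnegative measure with unbounded support. The germs $w$ with $\int^\infty|w|\,dx<\infty$ form a ball. This ball is not $H$, since otherwise $1/x([t,\infty))$ would eventually exceed every member of $H$, contrary to (H3). We define the cut $W(x)$ to be this ball, enlarged to $y\mathcal O$ if it has the form $y\mathfrak o$. Germs well inside $W(x)$ are $x$-integrable, and $W(z)=\mathcal I/z$ for positive $z\in H$. Larger measures have smaller cuts.

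The first lemma describes the action of an operator on classes and cuts. Facts of this kind are familiar in asymptotic differential algebra, and we derive the form that we need.

**Lemma 1** *Each nonzero $A\in D$ has a finite set of* exceptional *classes with the following properties. A nonzero germ is called* regular *for $A$ if its class is not exceptional.*

*(a) The map $y\mapsto Ay$ induces an increasing bijection from the regular classes onto all classes.*

*(b) Every nonzero $f\in H$ is $Ay$ for a regular $y\in H$. Every exceptional class contains a solution of $Ay=0$.*

*(c) For regular $y$, the sign of $Ay/y$ depends only on the class of $y$, and it changes exactly at the exceptional classes.*

*(d) The image of a ball $U$ is the ball whose classes are the images of the regular classes of $U$. Every ball is such an image, and $U\mapsto AU$ is an increasing bijection of the set of cuts.*

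**Proof:** Conjugate a factor $\partial-a$ by $\exp\int a$ if $\operatorname{Im}a\in\mathcal I$, and by $\exp\int\operatorname{Re}a$ otherwise. By (H1) and (H2), this writes $A$ as a composition of multiplications by nonzero members of $H_{\mathbb C}$ and of factors $\partial-\mathbf i\phi'$, where $\phi\in H$ is zero or unbounded. Declare the class of $1$ exceptional for $\partial$, and no class exceptional for the other factors.

The argument of a nonzero $y\in H_{\mathbb C}$ is bounded, so $y^\dagger-|y|^\dagger$ is integrable. If $y$ is regular for $\partial-\mathbf i\phi'$, then $|y|^\dagger-\mathbf i\phi'$ is not integrable. Therefore

$$(\partial-\mathbf i\phi')y\sim(|y|^\dagger-\mathbf i\phi')\,y. \tag{3}$$

The right side has the class of $\big||y|'\big|+|\phi'y|$, and the first summand is negligible when $y\asymp1$. By l'Hôpital's rule, this class is a strictly increasing function of the class of $y$. Every nonzero germ has a regular preimage, since for $\partial$ we may subtract the limit of a bounded antiderivative.

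Call a class exceptional for $A$ if the factors, applied in order, carry it through regular classes to the exceptional class of a factor $\partial$. Each such factor contributes one class, and these classes are distinct. This proves (a).

A real $f\ne0$ has a regular complex preimage $y$. Since $A(\operatorname{Im}y)=0$, we have $\operatorname{Im}y\prec y$, and $\operatorname{Re}y$ is a regular real preimage. Next, if $Ay=Ay_1$ with $y_1$ regular, then $y_1\preceq y$, for otherwise $y_1-y$ would be a regular germ in the kernel. If $y$ is exceptional and $Ay\neq0$, it follows that $y-y_1$ is a kernel element in the class of $y$. This proves (b) and the description of $AU$ in (d). The rest of (d) follows from (a), because an upper set of classes with no least member is determined by its regular members.

For (c), apply (3) to the input $y_j$ of each differential factor, and consider the limiting arguments of the multipliers as $t\to\infty$. A factor $\partial$ contributes the sign of $|y_j|^\dagger$, which changes exactly at its exceptional class. A factor with $\phi$ unbounded contributes, up to a fixed sign, the direction of $\lambda-\mathbf i$, where $\lambda=\lim(\log|y_j|)/\phi\in[-\infty,\infty]$. Each such $\lambda$ is monotone in the class of $y$ and takes every value on infinitely many classes. So any two regular classes are joined by a finite chain of regular classes along which the sum of these arguments moves in steps smaller than $\pi$. The sum is constant modulo $\pi$ because $Ay/y$ is real. Hence it is constant. ■

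We write $\operatorname{sgn}(A,U)$ for the sign of $Ay/y$ for all $y\notin U$ sufficiently close to the cut $U$. We call $U$ *exceptional* for $A$ if $U=y\mathcal O$ with $y$ exceptional. By Lemma 1, if $y$ is well inside $U$, then every member of $A(y\mathcal O)$ is well inside $AU$.

A cut $U$ is an *edge* if there are $h>0$ and a ball $\Lambda\supseteq\mathcal O$ such that the positive members $y$ of $U$ are described by one of the conditions

$$\log(y/h)\le\text{some member of }\Lambda\quad\text{(upper edge)},\qquad \log(y/h)<\Lambda\quad\text{(lower edge)}.$$

If $\Lambda=\mathcal O$, the cut is principal. Otherwise it is invariant under multiplication by some $g\succ1$. By (2), no exact cut is an edge.

A *window* about $U$ is a set $\{y:y_2\preceq y\preceq y_1\}$, where $y_1,y_2>0$, the germ $y_2$ is well inside $U$, and $y_1\notin U$. The intersection of two windows about $U$ is a window.

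**Lemma 2** *Let $A\in D$ be nonzero and let $U$ be a cut.*

*(a) Suppose that $U$ is not an edge, or is principal and not exceptional for $A$. Given $y_0\notin U$, there are a nonzero $a\in H$ and a window with $y_1^2/y_2\preceq y_0$ on which $Ay\sim ay$.*

*(b) If $U$ is exceptional for $A$, then $AU$ is exact.*

**Proof:** Suppose first that $U$ is not an edge. We claim that for every $h>0$ some window satisfies

$$\log(y_1/y_2)\prec\log(y_1/h). \tag{4}$$

Let $G=\{\log(y/h):0<y\in U\}$. There is an $f$ such that exactly one of $f$ and $2f$ lies in $G$, since otherwise $U$ is an edge. Necessarily $f\succ1$. Let $\lambda\in[1,2]$ be the number at which the real multiples of $f$ pass between $G$ and its complement. Everything below $\lambda f+f\mathfrak o$ is in $G$, and nothing above it is. As $U$ is not an edge, this coset meets both $G$ and its complement. This gives (4). Taking $h=|y_0|$ gives $y_1^2/y_2\preceq y_0$, which persists when the window shrinks.

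Consider one factor $\partial-\mathbf i\phi'$. With $h=1$ in (4), we have $|y|^\dagger\sim y_1^\dagger$ throughout the window. By (3), the factor acts there asymptotically as multiplication by $y_1^\dagger-\mathbf i\phi'$.

Suppose instead that $U=h\mathcal O$, with $h>0$ regular for the factor. Then $c=|h^\dagger-\mathbf i\phi'|$ is not integrable. Choose $\tau\to+\infty$ in $H$ with $\tau\prec\int c$ and $3\tau\le\log|y_0/h|$. On the window from $he^{-\tau}$ to $he^\tau$ we have $|y|^\dagger-h^\dagger\preceq\tau'\prec c$, so the factor again acts as a multiplication.

In both cases the image of $U$ is a multiple of $U$. We may therefore pass through the factors in turn, pulling back and intersecting their windows. This proves (a).

In (b), the successive images of $U$ are principal until a factor $\partial$ sends $\mathcal O$ to $\mathcal I$. Exact cuts are not edges, so each later factor multiplies the cut by a germ. ■

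We next construct test functions that cross a cut while their images keep one sign. Let $\tau\to+\infty$ in $H$, put $\delta=d/d\tau$, and expand the operator $u\mapsto A(yu)$ as $\sum a_j\delta^j$. For real $\lambda$,

$$\sum_j a_j\lambda^j=e^{-\lambda\tau}A(ye^{\lambda\tau}). \tag{5}$$

Interpolation at points of $[0,1]$ shows that every $a_j$ lies in $A(ye^\tau\mathcal O)$.

**Lemma 3** *Let $A_1,\dots,A_n\in D$ be nonzero and of order at most $r$, where $r\ge1$. Let $U$ be a cut that is not exceptional for $A_i$ when $i\in J$. Let $y_0\notin U$ be positive and so close to $U$ that all members of $y_0\mathcal O\setminus U$ are regular for every $A_i$.*

*Then there are $t_0$, a positive $y_1\in y_0\mathcal O\setminus U$, a germ $y_2$ well inside $U$, and $\mathcal C^r$ functions $\psi_T$ on $[t_0,\infty)$, for $T>t_0$, such that*

*(a) $\psi_T=y_1$ on $[t_0,T]$, and $\psi_T$ is eventually a constant multiple of $y_2$;*

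*(b) $\operatorname{sgn}(A_i,U)\,A_i\psi_T\ge0$ on $[t_0,\infty)$ for $i\in J$;*

*(c) $|A_i\psi_T|\le w_i$ on $[t_0,\infty)$ for every $i$, where $w_i\in A_i(y_0\mathcal O)$ does not depend on $T$.*

**Proof:** *Case 1: $U$ is principal or is not an edge.* Take a window from Lemma 2 that serves all $i\in J$, and put $\tau=\log(y_1/y_2)$. Fix a positive smooth function $F(s)$ equal to $1$ for $s\le0$ and to $e^{-s}$ for $s\ge1$. Set $\psi_T=y_1F(\tau-\tau(T))$. Then (a) holds, and

$$A_i\psi_T=\sum_j a_{ij}F^{(j)}(\tau-\tau(T)),$$

where the coefficients are those of (5) for $y=y_1$. They lie in $A_i(y_0\mathcal O)$, which gives (c). For $i\in J$, Lemma 2 and (5) give $\sum_ja_{ij}\lambda^j\sim a_{i0}$ for every $\lambda\in[-1,0]$. By interpolation, $a_{ij}\prec a_{i0}=A_iy_1$ for $j\ge1$. Since $F^{(j)}/F$ is bounded, (b) holds for large $t_0$.

*Case 2: $U$ is an edge with $\Lambda\ne\mathcal O$.* Choose $\tau\in\Lambda$ with $\tau\to+\infty$. The ball $\Lambda_1=\delta\Lambda$ contains $1$. For $p>0$ put

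$$y(p)=h\exp\Big(\pm\int p\,d\tau\Big),$$

with the plus sign for an upper edge. Then $y(p)\in U$ means $p\in\Lambda_1$ for an upper edge, and $p\notin\Lambda_1$ for a lower edge.

Write $A_i(hu)=\sum_ja_{ij}\delta^ju$. Let $\omega$ range over $1$ and the germs $|a_{ij}/a_{ik}|^{1/(k-j)}$, where $j<k$ and both coefficients are nonzero. For a large real $K$, choose positive germs $p_-\in\Lambda_1$ and $p_+\notin\Lambda_1$ with

$$p_-\ge2K\omega\ \ (\omega\in\Lambda_1),\qquad p_+\le\omega/K\ \ (\omega\notin\Lambda_1).$$

If $\Lambda=H$, which occurs only for the lower edge $U=\{0\}$, put $p_+=\infty$ and $y(p_+)=0$. For each $i$ there is now an index $d=d(i)$ such that $|a_{id}|p^d\ge K|a_{ij}|p^j$ for all $j\ne d$, all large $t$, and all real $p$ between $p_-(t)/2$ and $p_+(t)$.

For an upper edge, let $(p_1,p_2)=(p_+,p_-)$ and decrease $p_+$ so that $y(p_+)\preceq y_0$. For a lower edge, let $(p_1,p_2)=(p_-,p_+)$ and increase $p_-$ so that $y(p_-/2)\preceq y_0$. Put $y_k=y(p_k)$.

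Fix a smooth nondecreasing $\chi$ that is $0$ on $(-\infty,0]$ and equals $1$ exactly on $[1,\infty)$. Evaluating $\chi$ at $\tau-\tau(T)$, define

$$v=\frac{1-\chi}{p_1}+\frac{\chi}{p_2},\qquad \delta u=\pm\frac uv,\qquad \psi_T=hu,$$

with $u=y_1/h$ up to time $T$. The germs $1/p_k$ are at most $1/K$, and their $\delta$-derivatives tend to zero. So for large $t_0$ we have $\delta^jv=O(1/K)$ for $0\le j\le r$, with constants depending only on $r$ and $\chi$.

By induction, $\delta^ju=\Theta_jv^{-j}u$, where $\Theta_0=1$ and $\Theta_{j+1}=(\pm1-j\,\delta v)\Theta_j+v\,\delta\Theta_j$. Hence $\Theta_j=(\pm1)^j+O(1/K)$ and

$$A_i\psi_T=a_{id}(\pm1/v)^d\,u\,\big(1+O(1/K)\big). \tag{6}$$

We take $K$ so large that this error and $r|\delta v|$ are below $1/2$. The sign in (6) is then that of $A_iy_1$, which proves (b).

For an upper edge, $v\ge1/p_1$ and $u\le y_1/h$, so $|A_i\psi_T|\le3|A_iy_1|$. For a lower edge,

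$$\delta\log(v^{-r}u)=-\frac{1+r\,\delta v}{v}\le-\frac1{2v}\le-\frac{p_-}2. \tag{7}$$

Thus $|A_i\psi_T|\le C|a_{id}|\,y(p_-/2)/h$, with $C$ independent of $T$. The calculation (6) with $v=2/p_-$ shows that this bound is $\preceq A_iy(p_-/2)$. This proves (c).

Property (a) is clear if $p_2$ is finite. If $p_2=\infty$, then $v$ reaches zero at $\tau(T)+1$, and $\int d\tau/v$ diverges there because $v$ is Lipschitz. By (7), $v^{-r}u\to0$. So $u$ extends by zero to a $\mathcal C^r$ function, and (a)–(c) hold. ■

For a nonzero $L\in D$ and a cut $W$, let $L\cdot W$ be the cut $U$ with $L^*U=W$, and put $\sigma(L,W)=\operatorname{sgn}(L^*,U)$. We set $0\cdot W=H$. For nonzero operators,

$$L_2L_1\cdot W=L_2\cdot(L_1\cdot W),\qquad\sigma(L_2L_1,W)=\sigma(L_2,L_1\cdot W)\,\sigma(L_1,W). \tag{8}$$

One may think of $L\cdot W(x)$ and $\sigma(L,W(x))$ as the growth rate and sign that $Lx$ would have if $x$ did not oscillate. The next lemma shows that they constrain $x$ even when it does. Its model is Landau's theorem that the Laplace transform of a nonnegative measure is singular at its abscissa of convergence [17]. The use of test functions to exclude positive solutions is in the spirit of [15].

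**Lemma 4** *Let $x_1,\dots,x_n$ be nonnegative measures with unbounded supports and cuts $W_i$. Suppose that $\sum L_ix_i=0$ on a half-line, where the $L_i\in D$ are not all zero. Let $U$ be the smallest of the $L_i\cdot W_i$, and let $J=\{i:L_i\cdot W_i=U\}$. If $U$ is not exceptional for any $L_i^*$ with $i\in J$, then $\sigma(L_i,W_i)$ takes both signs on $J$.*

**Proof:** Discard the zero operators and put $A_i=L_i^*$. Suppose that the signs on $J$ agree, say all positive. Apply Lemma 3 with $y_0$ well inside $L_i\cdot W_i$ for every $i\notin J$. For these $i$, the bound $w_i$ is $x_i$-integrable. Let $\zeta$ be a smooth function that is $0$ near $t_0$ and $1$ beyond $t_0+1$. We claim that for $T>t_0+1$,

$$\sum_i\int A_i(\zeta\psi_T)\,dx_i=0. \tag{9}$$

This holds for compactly supported $\mathcal C^r$ test functions, and so it holds if $y_2=0$. Otherwise choose $\tau\to+\infty$ with $y_2e^\tau$ well inside $U$, and multiply $\zeta\psi_T$ by $1-\chi(\tau-N)$, with $\chi$ as above. By (5), the resulting integrands are bounded near infinity by members of $A_i(y_2e^\tau\mathcal O)$ that do not depend on $N$. These are well inside $W_i$. Letting $N\to\infty$ gives (9) by dominated convergence.

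By (9) and Lemma 3(c), the sum $\sum_{i\in J}\int_{t_0+1}^\infty A_i\psi_T\,dx_i$ is bounded independently of $T$. Its integrands are nonnegative and equal $A_iy_1$ up to time $T$. Hence $A_iy_1\in W_i=A_iU$ for $i\in J$. This is impossible, since $y_1$ is regular and lies outside $U$. ■

We call the members of $J$ the *dominant* indices. The hypothesis on $U$ holds if $U$ is not principal. By Lemma 2(b), it also holds if no dominant $W_i$ is exact.

**Lemma 5** *If $z>0$ is regular for $L\neq0$, then $L\cdot(\mathcal I/z)=\mathcal I/|Lz|$, and $\sigma(L,\mathcal I/z)$ is the sign of $Lz$.*

**Proof:** Consider first any $z>0$ for which $L\cdot(\mathcal I/z)$ is not exceptional for $L^*$. This excludes only finitely many classes. Lemma 4 rules out $Lz=0$. Applied to the relation between $z$ and $|Lz|$, it shows that both terms are dominant and have opposite signs. This gives both conclusions.

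Now let $z$ be regular and let $0<\varepsilon\prec1$. By Lemma 1(a), we can choose $z_1\prec z\prec z_2$, covered by the first case, with $\varepsilon Lz\prec Lz_1$ and $Lz_2\prec Lz/\varepsilon$. Monotonicity gives

$$\varepsilon\mathcal I/|Lz|\subseteq L\cdot(\mathcal I/z)\subseteq\varepsilon^{-1}\mathcal I/|Lz|.$$

Since $\bigcup_\varepsilon\varepsilon\mathcal I=\mathcal I=\bigcap_\varepsilon\varepsilon^{-1}\mathcal I$, the middle cut is $\mathcal I/|Lz|$. It is not principal, so the first case applies to $z$. ■

## 3 The Asymptotic Partition

We construct a steady program in two stages. The first produces the variables whose cuts are exact, and the second produces the others. The first stage needs a solvability criterion in the spirit of Ingleton's non-Archimedean Hahn–Banach theorem [11]. For a row $\ell=(L_1,\dots,L_n)$ over $D$ and a product of balls $\mathbf B=B_1\times\dots\times B_n$, the set $\ell\mathbf B=\sum L_iB_i$ is a ball.

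**Lemma 6** *Let $M$ be an $n\times k$ matrix over $D$, and let $f\in H^n$. If $\ell f\in\ell\mathbf B$ for every row $\ell$ with $\ell M=0$, then $f\in MH^k+\mathbf B$.*

**Proof:** Call a matrix $\Phi$ over $D$, with rows $\Phi_\nu$, a *test* for a real subspace $X\subseteq H^n$ if the conditions $\Phi_\nu f\in\Phi_\nu\mathbf B$ together imply $f\in X+\mathbf B$. We must find a test for $MH^k$ with $\Phi M=0$.

Tests can be composed. Let $\Phi$ be a test for $X_1$, and let $\Psi$ be a test for $\Phi X_2$ relative to $\mathbf B'=\prod\Phi_\nu\mathbf B$. If $f$ satisfies the conditions for $\Psi\Phi$, then $\Phi f$ satisfies those for $\Psi$, because $\Phi\mathbf B\subseteq\mathbf B'$. So $\Phi(f-g)\in\mathbf B'$ for some $g\in X_2$. Thus $\Psi\Phi$ is a test for $X_1+X_2$.

We first show that every finite dimensional $X$ has a test that vanishes on $X$. By composition, it suffices to treat $X=\mathbb Rv$. Use the rows

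$$f_j\ \ (v_j=0),\qquad(f_j/v_j)'\ \ (v_j\ne0),\qquad f_i/v_i-f_j/v_j\ \ (v_i\notin B_i,\ v_j\notin B_j).$$

The first two kinds give $f_j\in c_jv_j+B_j$ with $c_j$ real. If $v_j\notin B_j$, then $B_j/v_j\subseteq\mathfrak o$, so the third kind makes these $c_j$ equal. Hence $f\in\mathbb Rv+\mathbf B$.

By composition again, it remains to treat one nonzero column $M=(M_j)$. For each $M_j\ne0$, choose a ball $C_j$ with $M_jC_j=B_j$. Renumber so that $C_1$ is the smallest. Then $MC_1\subseteq\mathbf B$.

Let $V$ be the kernel of $M_1$ in $H$, and let $L_V$ be the monic operator of order $\dim V$ with kernel $V$. Division gives $M_1=LL_V$, and $L$ is injective on $H$ because $L_V$ is surjective. Take a test $\Phi$ for $MV$ that vanishes on $MV$. For each row, division gives $\Phi_\nu M=F_\nu L_V$.

Let $G_\nu$ generate the nonzero left ideal $\{G:GF_\nu\in DL\}$, and write $G_\nu F_\nu=E_\nu L$. We claim that $G_\nu$ is injective on $H$. If $G_\nu y=0$, then $F_\nu\mapsto y$ defines a homomorphism from a submodule of $D/DL$ to $H$. The module $H$ is divisible, and hence injective, so this homomorphism extends to $D/DL$. The image of $1$ lies in the kernel of $L$. Therefore $y=0$.

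Define $\Psi_\nu f=G_\nu\Phi_\nu f-E_\nu f_1$, so that $\Psi M=0$. Suppose that $\Psi_\nu f\in\Psi_\nu\mathbf B$ for all $\nu$. After subtracting a member of $MH$, we may assume that $f_1=0$. We have

$$E_\nu B_1=G_\nu\Phi_\nu MC_1\subseteq G_\nu\Phi_\nu\mathbf B,$$

and so $G_\nu\Phi_\nu f\in G_\nu\Phi_\nu\mathbf B$. Injectivity gives $\Phi_\nu f\in\Phi_\nu\mathbf B$, and hence $f\in MV+\mathbf B$. Thus $\Psi$ is the required test. ■

In the next two lemmas, $x$ is a program for a homogeneous system $Rx=0$, and every $x_i$ has unbounded support. Every left $D$-combination of the rows of $R$ then annihilates $x$ on some half-line, and we call such a combination a *relation*.

Put $W_i=W(x_i)$. Let $E$ be the set of indices for which $W_i$ is exact, say $W_i=\mathcal I/m_i$ with $m_i>0$. Define the balls

$$B_i=\{0\}\cup\{f\ne0:\mathcal I/|f|\supsetneq W_i\}.$$

For $i\in E$ we have $B_i=m_i\mathfrak o$.

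**Lemma 7** *There are $e^0\in H^n$ and positive reals $c_i$ such that $Re^0=0$, $e_i^0\sim c_im_i$ for $i\in E$, and $e^0_i\in B_i$ for $i\notin E$.*

**Proof:** Let $i\in E$ and $L\in D$. If $L\neq0$ and $m_i$ is regular for $L$, then $LB_i=(Lm_i)\mathfrak o$ by Lemma 1. Otherwise $Lm_i\in LB_i$.

Call a relation $\ell=(L_i)$ *admissible* if $\ell\mathbf B\subseteq\mathfrak o$. For such a relation the limits $\kappa_i(\ell)=\lim L_im_i$, $i\in E$, are finite, and the vectors $\kappa(\ell)$ form a subspace of $\mathbb R^E$.

Suppose that some $\kappa(\ell)$ is nonnegative and nonzero. For each $L_i\ne0$, choose a regular $z_i$ with $L_iz_i=1$. Admissibility gives $z_i\notin B_i$, that is, $W_i\supseteq\mathcal I/|z_i|$. By Lemma 5, $L_i\cdot W_i\supseteq\mathcal I$. Equality holds exactly when $i\in E$ and $m_i\asymp z_i$, which is to say when $\kappa_i(\ell)\ne0$. Lemma 5 gives $\sigma(L_i,W_i)=+1$ for these indices. Since $\mathcal I$ is not principal, this contradicts Lemma 4.

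By Stiemke's theorem of the alternative, some $c>0$ is orthogonal to every $\kappa(\ell)$. Put $f_i=c_im_i$ for $i\in E$ and $f_i=0$ otherwise. We claim that $\ell f\in\ell\mathbf B$ for every relation $\ell$. This is clear unless $L_im_i\notin\ell\mathbf B$ for some $i\in E$. In that case $\ell\mathbf B=(L_im_i)\mathfrak o$. After division by $L_im_i$, we have $\ell\mathbf B=\mathfrak o$ and $\lim\ell f=\kappa(\ell)^Tc=0$, as claimed.

Apply Lemma 6 to the identity matrix stacked on $R$, the vector $(f,0)$, and the balls $\mathbf B\times\{0\}^m$. The claim is exactly its hypothesis. We obtain $e^0\in f+\mathbf B$ with $Re^0=0$. ■

For the remaining variables we use Farkas' lemma over an ordered division ring [5]. The choice of pivots below is the usual one for linear algebra over valued fields [8]. Linear programming over Hardy fields, with order zero constraints, is used in [1].

**Lemma 8** *For each $k\notin E$ there are a column $P\in D^n$ and a cut $Z$ such that $RP=0$ and $P_i\cdot Z\supseteq W_i$ for all $i$. Equality holds for $i=k$. Whenever equality holds and $i\notin E$, we have $\sigma(P_i,Z)=+1$.*

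**Proof:** By (8), nonzero operators act by permutations on the pairs consisting of a cut and a sign. This action extends to the group of fractions $Q\setminus\{0\}$, and it preserves the order of cuts. We need the following rule for sums.

> If $q_1\ne0$ and $q_1\cdot W\subseteq q_2\cdot W$, then $(q_1+q_2)\cdot W\supseteq q_1\cdot W$. If moreover the first inclusion is strict, or $\sigma(q_1,W)=\sigma(q_2,W)$, then $q_1+q_2$ has the same cut and sign at $W$ as $q_1$.

To prove the rule, clear denominators on the left, so that $q_1,q_2\in D$. Put $U=q_1\cdot W$. Then $(q_1^*+q_2^*)U\subseteq W$, which gives the first assertion. For $y\notin U$ close to $U$, we have $q_1^*y\notin W$. Under the further hypothesis, $q_2^*y$ either lies in $W$ or has the sign of $q_1^*y$. So the sum lies outside $W$ and has that sign. This gives the second assertion.

Put $W=W_k$. By the rule, $Q_0=\{q:q\cdot W\supseteq W\}$ is a ring and $Q_1=\{q:q\cdot W\supsetneq W\}$ is an ideal of it. The quotient $\mathbb F=Q_0/Q_1$ is a division ring, ordered by $\sigma(\,\cdot\,,W)$.

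Row reduce $R$ over $Q$. In each new nonzero row $(q_1,\dots,q_n)$, pivot on an index $i$ for which $q_i\cdot W_i$ is smallest. The result is a system

$$v_i=\sum_jT_{ij}v_j,\qquad T_{ij}\cdot W_j\supseteq W_i, \tag{10}$$

where $i$ ranges over the pivots and $j$ over the other indices. The inclusions hold in a row when its pivot is chosen, and the rule shows that later substitutions preserve them.

Let $\Omega$ be the set of $i$ for which $W_i$ lies in the orbit of $W$. For $i\in\Omega$, choose $g_i\in Q$ with $g_i\cdot W=W_i$ and $\sigma(g_i,W)=+1$. Restrict (10) to $\Omega$ and replace $T_{ij}$ by the residue of $g_i^{-1}T_{ij}g_j$. This gives a homogeneous system over $\mathbb F$. By Farkas' lemma, one of the following holds.

1. Some left combination $\eta$ of its rows has $\eta_i=0$ on $\Omega\cap E$, $\eta_i\ge0$ on $\Omega\setminus E$, and $\eta_k>0$.
2. Some solution $\xi$ has $\xi_i\ge0$ on $\Omega\setminus E$ and $\xi_k>0$.

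Suppose that the first holds. Lift its multipliers to $y_i\in Q_0$, and combine the rows of (10) with multipliers $y_ig_i^{-1}$. The resulting row $\ell$ satisfies $\ell_i\cdot W_i\supseteq W$ for all $i$. Equality holds exactly when $i\in\Omega$ and $\eta_i\ne0$, and then $\sigma(\ell_i,W_i)=+1$. Some nonzero left multiple of $\ell$ is a relation. Its dominant indices lie outside $E$, and by (8) they all have the same sign. This contradicts Lemma 4.

So the second holds. For each nonpivot $j\in\Omega$, lift $\xi_j$ to $Q_0$ and put $v_j=g_j\xi_j$. Put $v_j=0$ for the other nonpivots, and define the remaining $v_i$ by (10). Then $Rv=0$ and $v_i\cdot W\supseteq W_i$. Equality holds exactly when $i\in\Omega$ and $\xi_i\ne0$, and then $\sigma(v_i,W)$ is the sign of $\xi_i$.

Finally, write $v=Pd^{-1}$ with $P\in D^n$ and $d\in D$, choosing the sign of $d$ so that $\sigma(d^{-1},W)=+1$. Take $Z=d^{-1}\cdot W$. ■

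We can now prove the main result.

**Theorem 1** *Under Assumption 1, for every program $x$ of (1) there is a steady program $e$ with $e_i>0$ for $i\in S(x)$ and $e_i=0$ otherwise. Moreover, for all $i$ and all $w\in H$,*

$$\int^\infty|w|\,dx_i<\infty\quad\Longrightarrow\quad\int^\infty|w|\,e_i\,dt<\infty. \tag{11}$$

**Proof:** Pass to a later half-line and delete the variables outside $S(x)$. Adjoin the variable $x_0=1$, and replace (1) by $Rx-bx_0=0$, $x_0'=0$. In a positive solution of the new system, $x_0$ is a positive constant that can be scaled to $1$. So we may assume the setting of Lemmas 7 and 8.

Take $e^0$ from Lemma 7, and take $P^k$ and $Z_k$ from Lemma 8 for each $k\notin E$. For each $i\notin E$, choose a cut $W_i'\supsetneq W_i$ that is contained in every $P_i^k\cdot Z_k$ different from $W_i$, and in $\mathcal I/|e_i^0|$ if $e_i^0\ne0$.

Exact cuts are dense, and operators act on cuts by increasing bijections. We can therefore choose $z_k>0$, regular for all nonzero $P_i^k$, with $\mathcal I/z_k\supsetneq Z_k$ so close to $Z_k$ that

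$$P_k^k\cdot(\mathcal I/z_k)\subsetneq W_k'\qquad\text{and}\qquad\sigma(P_i^k,\mathcal I/z_k)=\sigma(P_i^k,Z_k)\quad\text{whenever }P_i^k\ne0.$$

Put

$$e=e^0+\sum_{k\notin E}P^kz_k.$$

Then $Re=0$. By Lemma 5, a nonzero $P_i^kz_k$ has the cut $P_i^k\cdot(\mathcal I/z_k)\supsetneq W_i$, so it lies in $B_i$. Hence $e_i\sim c_im_i>0$ for $i\in E$.

Let $i\notin E$. By Lemmas 5 and 8, each summand $P_i^kz_k$ with $P_i^k\cdot Z_k=W_i$ is positive. These include $P_i^iz_i$, whose cut is strictly smaller than $W_i'$. Every other nonzero summand of $e_i$ has a cut containing $W_i'$, and so is $\prec P_i^iz_i$. Thus $e_i>0$.

In both cases $\mathcal I/e_i\supseteq W_i$, which gives (11). ■

Suppose that (1) has a program, and let $\bar B$ be the union of all recurrent supports. An average of finitely many programs has recurrent support $\bar B$, so Theorem 1 justifies the following definition.

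**Definition 1** *Under Assumption 1, the* **asymptotic partition** *of a feasible system (1) is the unique partition $(\bar B|\bar N)$ such that every program has $x_{\bar N}=0$ on some half-line, and some steady program has $e_{\bar B}(t)>0$ for all large $t$.*

So a variable that can be used at arbitrarily late times can be used at all late times. If $r=0$ and (1) consists of primal feasibility, dual feasibility, and a zero duality gap, we recover the asymptotic optimal partition of [10] for Hardy field data.

## 4 Basic Solutions and Computability

In ordinary linear programming, the ratio test moves a feasible point along a null direction until a variable vanishes. Here a null direction is a column of operators, and the sign of each entry depends on the growth rate of the step. The following lemma shows that a suitable step still exists.

**Lemma 9** *Let $P_1,\dots,P_p\in D$ be nonzero, and let $e_1,\dots,e_p\in H$ be positive. There is a $z\in H$ such that $e_i+P_iz\ge0$ and $P_iz\preceq e_i$ for all $i$, and $e_i+P_iz=0$ for some $i$.*

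**Proof:** We maintain a nonempty index set $S$, a class $\gamma$, and solutions $z_i$ of $P_iz_i=-e_i$ for $i\in S$. Regarding zero as lying below every class, we require that

1. the differences of the $z_i$, $i\in S$, lie below $\gamma$;
2. the inequalities $e_j+P_jz\ge0$, $j\notin S$, hold for every $z$ that differs from these $z_i$ by a germ below $\gamma$;
3. the ratios $P_iy/y$, $i\in S$, have a common sign for $y$ just below $\gamma$.

To start, choose each $z_i$ regular for $P_i$, and renumber so that $|z_1|$ is least. Let $\gamma$ be the class of $z_1$, and let $S=\{i:z_i\sim z_1\}$. If $z\sim z_1$ and $j\notin S$, then $z-z_j\sim-cz_j$ for a real $c>0$. So $e_j+P_jz\sim ce_j>0$. Conditions 1 and 2 follow, and Lemma 1(c) gives 3. Every $z\sim z_1$ also satisfies $P_iz\preceq e_i$ for all $i$, and we shall only consider such $z$.

If the $z_i$ with $i\in S$ coincide, their common value proves the lemma. Otherwise let $\gamma'$ be the largest class below $\gamma$ that is either the class of one of their differences or exceptional for some $P_i$ with $i\in S$. Choose $y$ of class $\gamma'$ whose sign is the common sign in 3. By Lemma 1(c), $P_iy>0$ whenever $i\in S$ and $y$ is regular for $P_i$.

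Let $z_*$ be one of the current $z_i$, and write $z_i=z_*+c_iy+o(y)$ with $c_i$ real. If $\gamma'$ is exceptional for $P_i$, Lemma 1(b) lets us change $c_i$ arbitrarily by adding a kernel element to $z_i$. Give all such $c_i$ one common value, larger than the others.

Replace $\gamma$ by $\gamma'$, and replace $S$ by the set on which $c_i$ is largest. Condition 1 is clear. For a discarded index $j$, the germs $z$ in 2 make $z-z_j$ asymptotic to a positive multiple of $y$, so $e_j+P_jz>0$. The class $\gamma'$ is exceptional for all of the remaining indices or for none, so Lemma 1(c) gives 3.

Each step shrinks $S$ or passes one of finitely many exceptional classes. The process therefore ends. ■

Call a steady program *basic* if the columns of $R$ on its support are right linearly independent over $D$. They are then independent over $Q$, so there are at most $m$ of them.

**Theorem 2** *Under Assumption 1, for every program $x$ of (1) there is a basic steady program whose support lies in $S(x)$ and which satisfies (11). In particular, it has at most $m$ positive variables.*

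**Proof:** By Theorem 1, there are steady programs supported in $S(x)$ that satisfy (11). Let $e$ be one with minimal support. If it is not basic, then $RP=0$ for some nonzero $P\in D^n$ supported on the support of $e$. Lemma 9, applied to the nonzero entries of $P$, gives a steady program $e+Pz$ with smaller support. It satisfies (11) because $P_iz\preceq e_i$. This is a contradiction. ■

Theorem 1 also turns a question about arbitrary measures into one about Hardy fields. Corollaries 3 and 4 of [4] concern finite systems of algebraic differential equations and inequalities with rational coefficients. They state that solvability in some Hardy field is decidable, and that the real parameter values for which such a system is solvable form a semialgebraic set.

**Theorem 3** *There is an algorithm that, given a system (1) with data in $\mathbb Q(t)$, decides whether it has a program and, if so, computes its asymptotic partition. If the data lie in $\mathbb Q[t,\theta_1,\dots,\theta_s]$, then the set of $\theta\in\mathbb R^s$ for which (1) is feasible with a given asymptotic partition is semialgebraic.*

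**Proof:** Clear denominators, and replace $t$ by a new unknown $X$ with $X'=1$. A Hardy field solution has $X=t+c$, and a translation turns it into a program. Conversely, Theorem 1 turns a program into a Hardy field solution. In the same way, $i\in\bar B$ exactly when the system remains solvable in a Hardy field after we add $x_i>0$. Both assertions now follow from the cited results. ■

Thus every feasibility threshold in such a family, like the constant $1/4$ of Example 1, is described by finitely many polynomial inequalities.

## 5 Economic Applications

The dynamic nonsubstitution theorems of Dantzig [7] and Mirrlees [14] rest on restrictions on joint production. The extension in [10] has one kind of labor, and it admits a joint process only if its inputs are the sum of the inputs of single-product processes. We drop these restrictions and include investment. With general joint production the technique depends on demand, but we show that it need not depend on time.

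Consider $n$ processes, $p$ commodities, and $q$ kinds of labor. The $p\times n$ matrices $B(t)$, $A(t)$, and $K(t)$ give the outputs, current inputs, and capital stocks per unit of activity. The $q\times n$ matrix $L(t)$ gives labor requirements, $d(t)$ is final demand, and $l(t)$ is labor supply. A *plan* is a solution on some half-line of

$$\big(B(t)-A(t)\big)x-\big(K(t)x\big)'\ge d(t),\qquad L(t)x\le l(t),\qquad x\ge0. \tag{12}$$

As is usual in long-period analysis, the initial stocks are not prescribed.

**Theorem 4** *Suppose that the data of (12) lie in a Hardy field and that a plan exists.*

*(a) There is a set of processes such that every plan eventually abandons all others, and one steady plan operates all of them at all large times.*

*(b) For every plan there is a steady plan that uses a fixed subset of its recurrent processes. The size of this subset is at most the number of commodity and labor constraints that the steady plan meets with equality, and hence at most $p+q$.*

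**Proof:** A nonnegative distribution is a measure, so adding $p+q$ slack variables brings (12) to the form (1). Part (a) is Definition 1. Theorem 2 gives a steady plan in which the positive activities and positive slacks together number at most $p+q$. This is (b). ■

Switching techniques does not help to meet a long-run cost target either.

**Corollary 1** *Suppose that the data of (12), a cost vector $c(t)$, and a target $\beta(t)$ lie in a common Hardy field. If some plan satisfies $\int_{t_0}^tc^Tdx\le\beta(t)+O(1)$, then so does a steady plan using at most $p+q+1$ processes.*

**Proof:** For a large constant $C$, the function $z=\beta+C-\int_{t_0}^tc^Tdx$ is eventually nonnegative and satisfies $z'+c^Tx=\beta'$. Add this variable and equation to the system, and apply Theorem 2. Integrating the added equation gives the bound for the steady plan. ■

The results also apply to programs supported by steady prices. In the notation of (1), let $c\in H^n$ and $y\in H^m$ satisfy $s=c-R^*y\ge0$, where $R^*$ is the transposed matrix of adjoints. Say that $y$ *supports* a program $x$ if $x_i$ eventually vanishes whenever $s_i>0$. If another program $\tilde x$ differs from $x$ only on a sufficiently late bounded interval, then

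$$\int c^Td(\tilde x-x)=\int s^Td(\tilde x-x)\ge0.$$

So supported programs are optimal against such changes. They are the solutions of (1) with the variables $\{i:s_i>0\}$ deleted. If one exists, this set of optimal programs has an asymptotic partition and contains a basic steady program.

## 6 Conclusions and Directions for Further Research

For Hardy field data and free initial conditions, oscillation never helps to satisfy a system of linear differential inequalities. Stable partitions and stable feasible bases therefore survive the introduction of dynamics, and feasibility is decidable for data in $\mathbb Q(t)$. Several questions remain.

- We have not shown that supporting steady prices exist. When do primal and dual feasibility imply the existence of a complementary steady pair?
- The algorithm of Theorem 3 is impractical. Lemma 9 supplies a ratio test, and it would be useful to develop it into a simplex method.
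- The number of steps needed to reach a steady program is not addressed. Which prescribed initial stocks can be steered to one in finite time?
- Lemma 8 uses the polyhedral structure of the nonnegative orthant. Does Theorem 1 have an analogue for semidefinite constraints?
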